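\documentclass{article}
\usepackage{a4}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proviso}[theorem]{Proviso}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\CL}{\mathsf{C}}
\newcommand{\Cinf}{\mathsf{C}^k_{\infty\omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\dcl}{\mathrm{dcl}}
\newcommand{\PI}{\textbf{I}}
\newcommand{\PII}{\textbf{II}}

\begin{document}

\title{Weisfeiler--Leman dimension and expressive completeness
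over subgraph-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
Counting logic with $k$ variables, $\CL^k$, is graded modal logic over
$k$-tuples. We ask when one fixed $\CL^k$ expresses \emph{all}
first-order properties of pointed Kripke structures (vertex- and
arc-coloured graphs) whose underlying graphs come from a given
subgraph-closed class. We show that this happens if, and only if, the
finite structures of this kind have bounded Weisfeiler--Leman dimension.
The number $k$ is then polynomial in the dimension. No built-in order is
used, and the same formulae work for infinite structures whose finite
subgraphs lie in the class. With Grohe's theorem~\cite{Grohe} it follows
that first-order sentences collapse to a fixed $\CL^k$ over every class
that excludes a minor. Over planar graphs seven variables suffice.
For these classes the result is a $k$-variable counterpart of Otto's
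passage from counting bisimulation to its approximations of bounded depth
and bounded counting~\cite{Otto}.

\section{Costed counting with $k$ variables}

A \emph{modal signature} consists of finitely many binary relation symbols
$E_i$ and unary relation symbols $P_j$. The \emph{graph} $G(\M)$ of a
Kripke structure $\M=(W,(E_i),(P_j))$ has vertex set $W$. It joins
distinct $u,v$ whenever some $E_i$ contains $(u,v)$ or $(v,u)$.

Throughout, $\cC$ is a class of finite undirected graphs that is closed
under isomorphism and under subgraphs, induced or not. We say that $\M$ is
\emph{based on} $\cC$ if all finite subgraphs of $G(\M)$ belong to $\cC$.
In each signature this is expressed by a universal first-order theory.

The logic $\CL^k$ has the variables $x_1,\ldots,x_k$, atomic formulae
including equalities, boolean connectives, and the quantifiers
$\exists^{\geq c}x_i$ for $c\geq 1$. In expressive power it is a fragment
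of $\FO$. By $\CL^k_{c,\ell}$ we denote the set of its formulae with
thresholds at most $c$ and quantifier rank at most $\ell$. The induced
equivalences between structures with tuples of length at most $k$ are
written $\equiv^k$ and $\equiv^k_{c,\ell}$.

These are modal notions. Take $W^k$ as a set of worlds and the atomic
formulae as basic propositions. Let the $i$-th accessibility relation link
tuples that differ at most in position $i$. Then $\exists^{\geq c}x_i$ is
the graded modality $\Diamond_i^{\geq c}$, and $\equiv^k_{c,\ell}$ is the
$c$-graded $\ell$-bisimilarity of~\cite{Otto}. As there,
$\CL^k_{c,\ell}$ is finite up to logical equivalence. So, within any class
of pointed structures of a fixed signature, a property is definable in
$\CL^k$ precisely if it is invariant under some $\equiv^k_{c,\ell}$.

For finite structures we use the \emph{bijective $d$-pebble game}. In each
round \PI\ lifts one of $d$ pairs of pebbles, \PII\ names a bijection
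between the two universes, and \PI\ puts the pair down on an element and
its image. The structures satisfy the same $\CL^d$-sentences if, and only
if, \PII\ can forever keep the pebbled map a partial
isomorphism~\cite{Hella}. Her bijections in two successive rounds combine
to a bijection between ordered pairs. A pebble on an object that is named
by a pair of elements can therefore be simulated by two pebbles.

\begin{definition}
$\CL^d$ \emph{separates} $\cC$ if, in every modal signature, any two
finite Kripke structures based on $\cC$ that satisfy the same
$\CL^d$-sentences are isomorphic. If this holds for some $d$, then $\cC$
has \emph{bounded Weisfeiler--Leman dimension}.
\end{definition}

The name reflects the fact that $\CL^d$-equivalence is computed by the
$(d-1)$-dimensional Weisfeiler--Leman algorithm, whose rounds correspond
to quantifier rank~\cite{CFI}. Note that our definition admits colours on
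arcs as well as on vertices.

\begin{fact}\label{dimfact}
\mbox{}
\begin{itemize}
\item[(a)] For every $t$, the class of $K_t$-minor-free graphs has bounded
Weisfeiler--Leman dimension~\cite{Grohe}.
\item[(b)] $\CL^4$ separates the class of planar graphs
(\cite{KPS}; see~\cite{GKgenus} for the coloured formulation).
\end{itemize}
\end{fact}

Grohe's theorem is stated for uncoloured graphs, and colours are easily
coded. Replace each edge $\{u,v\}$ by a path $u,(u,v),(v,u),v$. Record the
atomic types of $u$ and of $(u,v)$ by suitable numbers, at least two, of
pendant leaves. For $t\geq4$ this creates no $K_t$-minor. The resulting
graph determines the structure, and $\CL^{2d}$-equivalent structures yield
$\CL^d$-equivalent graphs.

Bounded dimension allows the distinguishing sentence to grow with the
structures. For arbitrary classes of structures it gives no uniform
expressibility.

\begin{example}
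Non-isomorphic finite linearly ordered graphs are distinguished in
$\CL^2$. Yet no $\CL^k$ captures $\FO$ over them. In the presence of an
order, counting quantifiers can be eliminated with one additional
variable, and by Rossman's theorem no bounded number of variables suffices
for $\FO$ over finite ordered graphs~\cite{Rossman}.
\end{example}

Closure under subgraphs turns bounded dimension into a structural
restriction. A \emph{marked tree} is a finite non-empty tree $T$ with a
list $t_1,\ldots,t_n$ of nodes, not necessarily distinct. A copy of $T$ is
\emph{attached} to vertices $s_1,\ldots,s_n$ outside it if each $t_i$ is
joined to $s_i$ by an edge.

\begin{lemma}[two obstructions]\label{obstr}
Let $\CL^d$ separate $\cC$, $d\geq2$. For some $m=O(d)$ that depends only
on $d$, the class $\cC$ contains no graph of either of the following kinds:
\begin{itemize}
\item[(a)] a subdivision of $K_{m,m}$ in which all edges become paths of
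the same length;
\item[(b)] a graph that consists of $2m$ vertices $a_i^0,a_i^1$
$(1\leq i\leq m)$ and, for all $h<i<j$, eight copies of some marked tree
$T_{hij}$, one attached to each triple
$(a_h^\epsilon,a_i^\eta,a_j^\theta)$, with all copies disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
We use the graphs of Cai, F\"urer and Immerman~\cite{CFI}, with the edges
between gadgets contracted. Let $H$ be a connected cubic graph with edges
$1,\ldots,n$, and let $\chi\colon V(H)\to\{0,1\}$. The graph $H_\chi$ has
outer vertices $a_i^0,a_i^1$ of colour $i$, for $i\leq n$. For a vertex $t$
of $H$ with incident edges $h<i<j$ it has four inner vertices of colour
$t$. These are adjacent to the four triples
$(a_h^\epsilon,a_i^\eta,a_j^\theta)$ with
$\epsilon+\eta+\theta\equiv\chi(t)$ modulo $2$, one to each. There are $H$
of size $O(d)$ and $\chi,\chi'$ such that $H_\chi$ and $H_{\chi'}$ are
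$\CL^{2d}$-equivalent but not isomorphic. Let $m$ be their number of
vertices.

Both graphs are bipartite. So a graph as in~(a) contains subdivisions of
both, with one common path length. Keep the colours of the old vertices.
The subdivisions are not isomorphic. They are $\CL^d$-equivalent, since a
pebble inside a path is simulated by pebbles on its two ends.

A graph as in~(b) contains the two graphs that arise from $H_\chi$ and
$H_{\chi'}$ when each inner vertex is replaced by a copy of the appropriate
$T_{hij}$. Colour the new vertices by the tree and the node they copy.
These graphs are not isomorphic either. They are $\CL^d$-equivalent, since
a pebble in a tree is simulated by one on the inner vertex it replaces.
\end{proof}

\section{Expressive completeness through upgrading}

The classical and the finite model theory version of the main result are
equivalent, and we state them together.

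\begin{theorem}\label{main}
The following are equivalent for any subgraph-closed class $\cC$ of finite
graphs:
\begin{itemize}
\item[(i)] $\cC$ has bounded Weisfeiler--Leman dimension;
\item[(ii)] there is $k$ such that, in every modal signature, every
$\phi(x)\in\FO$ is equivalent to a formula of $\CL^k$ over the finite
Kripke structures based on $\cC$;
\item[(iii)] there is $k$ such that the same holds over all Kripke
structures based on $\cC$.
\end{itemize}
If $\CL^d$ separates $\cC$, then (ii) and (iii) hold with $k=O(d^7)$.
\end{theorem}

This includes sentences. So each first-order property of finite structures
based on such a class is determined by a \emph{constant} number of
Weisfeiler--Leman rounds, in a dimension that does not depend on the
property.

\begin{corollary}\label{minorcor}
Conditions (i)--(iii) hold whenever $\cC$ excludes some graph as a minor.
If $\cC$ is closed under topological minors, they hold only in this case.
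\end{corollary}

\begin{proof}
The first claim follows with Fact~\ref{dimfact}(a). For graphs of maximum
degree $3$, being a minor and being a topological minor coincide. So a
class that is closed under topological minors and excludes no minor
contains all such graphs. Their dimension is unbounded~\cite{CFI}.
\end{proof}

\begin{theorem}\label{planar}
Over the Kripke structures based on the class of planar graphs, finite or
infinite, every $\phi(x)\in\FO$ is equivalent to a formula of $\CL^7$.
\end{theorem}

In Theorem~\ref{main}, (iii) trivially implies (ii). And (ii) implies (i),
because a finite structure is described up to isomorphism by a first-order
sentence. What remains is to derive from (i) that, for a suitable $k$ and
over the structures based on $\cC$,
\[
(\ddagger)\qquad
\mbox{every $\phi(x)\in\FO$ is invariant under $\equiv^k_{c,\ell}$ for some
$c,\ell$.}
\]

In~\cite{Otto} the corresponding step is taken by unravelling. That route
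is closed here: among finite structures based on $\cC$, $\equiv^k$ already
is isomorphism, so there are no better companions to pass to. We upgrade
$\equiv^k$ to elementary equivalence in infinite structures instead.

The plan is as follows. Over a tuple of parameters, a saturated structure
splits into an algebraic part, made up of finite definable sets, and the
components of the remainder. Each component can be replicated at will
(Section~\ref{compsec}). Its boundary can be named by boundedly many
parameters (Section~\ref{namesec}). The algebraic part, together with all
these boundaries, is approximated by finite structures based on $\cC$, to
which (i) applies (Section~\ref{coresec}). In the back-and-forth argument
\PII\ can then enter a component and forget all parameters except those
that name its boundary (Section~\ref{bfsec}).

\begin{proviso}
Let $\CL^d$ separate $\cC$, $d\geq2$. With $m$ from Lemma~\ref{obstr} put
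\[
N:=20m^5,\qquad p:=3mN+3,\qquad k:=(d+2)p+1 .
\]
Until Lemma~\ref{upgrade}, $\M$ and $\M'$ are $\aleph_1$-saturated Kripke
structures based on $\cC$, of one signature. Their universes are $W,W'$
and their graphs $G,G'$. We write $\bar a\equiv\bar a'$ for
$\equiv^k$-equivalence of tuples, in the same structure or across the two.
Countable sets may be finite.
\end{proviso}

\subsection{Types}

The \emph{type} of $\bar b$ over $\bar a$, for $|\bar a\bar b|\leq k$, is
the set of $\CL^k$-formulae satisfied by $\bar a\bar b$. A \emph{class}
over $\bar a$ is the set of all elements that have one type over $\bar a$.
The logic $\Cinf$ extends $\CL^k$ by arbitrary conjunctions and
disjunctions.

\begin{lemma}[transfer]\label{transfer}
Let $\bar a\equiv\bar a'$.
\begin{itemize}
\item[(a)] If $|\bar a|<k$, each type of a single element has the same
number of realisations, in $\N\cup\{\infty\}$, over $\bar a$ and over
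$\bar a'$.
\item[(b)] If $|\bar a\bar b|\leq k$, there is $\bar b'$ with
$\bar a\bar b\equiv\bar a'\bar b'$.
\item[(c)] $\bar a$ and $\bar a'$ satisfy the same formulae of $\Cinf$.
\end{itemize}
\end{lemma}

\begin{proof}
By saturation, a type has at least $n$ realisations precisely if each of
its formulae has at least $n$ solutions. This gives~(a), and~(b) follows by
iteration. Part~(c) is an induction on the formula. In the quantifier step
the solution sets are unions of corresponding classes, and~(a) applies.
\end{proof}

We use~(c) freely. It covers every statement that is built from types by
boolean operations and counting quantifiers in such a way that no
substatement has more than $k$ free variables. In particular, two spare
variables suffice to follow a walk, or to trace a homomorphic image of a
finite tree, through sets that are definable over the parameters.

Let $\acl(\bar a)$ be the union of the finite classes over $\bar a$, and
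$\dcl(\bar a)$ the union of the one-element classes. Both notions refer to
$\CL^k$ and not to $\FO$. A finite class is defined by a single formula:
some formula of its type has finitely many solutions, and finitely many
further conjuncts remove the unwanted ones. Hence $\acl(\bar a)$ is
countable and lies in every elementary substructure that contains
$\bar a$. Membership in $\acl(\bar a)$ and in $\dcl(\bar a)$ is expressible
in $\Cinf$. An infinite class is uncountable, by saturation.

\begin{lemma}[trees]\label{trees}
Let $|\bar a|+2\leq k$, and let $K$ be a non-empty connected set that is
$\Cinf$-definable over $\bar a$. Let
$s_1,\ldots,s_n\in\dcl(\bar a)\setminus K$ have neighbours in $K$. There is
a marked tree $T$ such that, for every $\bar a'\equiv\bar a$, the set $K'$
contains a copy of $T$ attached to $s_1',\ldots,s_n'$. Here $K'$ and $s_i'$
are defined over $\bar a'$ as $K$ and $s_i$ are over $\bar a$.
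\end{lemma}

\begin{proof}
Take a smallest non-empty connected subset of $K$ that contains a neighbour
$t_i$ of every $s_i$, and let $T$ be a spanning tree of it. By transfer,
$K'$ contains a homomorphic image of $T$ in which the image of $t_i$ is
adjacent to $s_i'$. If this image had fewer vertices than $T$, transferring
a spanning tree of it back to $K$ would contradict minimality.
\end{proof}

\subsection{Components and their boundaries}\label{compsec}

For $D\subseteq W$ and $v\notin D$, let $K_D(v)$ be the component of $v$ in
$G-D$. Let $\partial^D_r(v)$ be the set of those $s\in D$ that are reached
from $v$ by a walk of length at most $r$ whose non-final vertices lie
outside $D$. The union $\partial^D(v)=\bigcup_r\partial^D_r(v)$ is the
\emph{boundary} of $K_D(v)$, the set of its neighbours outside itself.

\begin{definition}
Two elements $v,w\notin D$ are \emph{$D$-twins} if they lie in different
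components of $G-D$ and, for every $r$, the sets $\partial_r^D(v)$ and
$\partial_r^D(w)$ are equal and finite.
\end{definition}

\begin{lemma}[twins define their boundary]\label{twins}
There are formulae $\beta_r(x,y,z)\in\CL^4$ such that $\beta_r(v,w,z)$
defines $\partial^D_r(v)$ whenever $v,w$ are $D$-twins. If moreover
$vw\equiv v^*w^*$, then $v^*,w^*$ are $S^*$-twins, where $S^*$ is the union
of the sets defined by the $\beta_r(v^*,w^*,z)$.
\end{lemma}

\begin{proof}
Put $S_0:=\emptyset$. Let $S_{r+1}$ consist of the vertices that are
reached both from $v$ and from $w$ by walks of length at most $r+1$ with
non-final vertices outside $S_r$. These sets are defined by four-variable
formulae $\beta_r$.

Suppose $S_r=\partial_r^D(v)=\partial_r^D(w)$. A walk of the above kind
from $v$ has no non-final vertex in $D$, since the first one would belong
to $S_r$. So it ends in $K_D(v)\cup\partial^D_{r+1}(v)$, and likewise for
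$w$. As the two components are disjoint,
$S_{r+1}\subseteq\partial^D_{r+1}(v)$. The converse inclusion is clear.

Finally, $v,w$ are also $S$-twins for $S=\bigcup_rS_r$. This is a statement
of $\CL^4_{\infty\omega}$ about $vw$, so it transfers to $v^*w^*$.
\end{proof}

We write $D\preceq\M$ if $D$ is the universe of a \emph{countable}
elementary substructure. Such sets allow us to \emph{separate copies}.
Let $Y\subseteq D$ be finite, and let $H_1,\ldots,H_t$ be finite subgraphs
of $G$ that meet $D$ only in $Y$. Then the $H_i$ can be replaced by copies
that keep their vertices in $Y$ and are otherwise disjoint from $Y$ and
from each other. Indeed, $H_i$ itself witnesses that there is a copy whose
other vertices avoid any given finite part of $D$. So there is such a copy
inside $D$, and we choose these copies one after the other.

\begin{lemma}\label{model}
Let $D\preceq\M$ and $v\notin D$.
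\begin{itemize}
\item[(a)] All sets $\partial_r^D(v)$ are finite.
\item[(b)] For every countable $Z\subseteq W$ there is $w\notin D$ with the
same first-order type over $D$ as $v$, such that $K_D(w)\cap Z=\emptyset$
and $\partial^D_r(w)=\partial^D_r(v)$ for all $r$. If $v\in Z$, then $w$ is
a $D$-twin of $v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Any two elements of $\partial_r^D(v)$ are joined by a path of length at
most $2r$ with interior outside $D$. If the set were infinite, Ramsey's
theorem would give $2m$ elements for which all these paths have one length.
Separating copies yields a graph as in Lemma~\ref{obstr}(a).

(b) For $z\in Z\setminus D$, the ball of radius $r$ about $z$ in $G-D$ is
also the ball in $G-\partial_r^D(z)$. By~(a) it is first-order definable
with parameters. Every formula in the first-order type of $v$ over $D$ has
a solution in $D$, hence outside all these balls. By saturation the type
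has a realisation $w$ outside all of them. Then $w\notin D$ and
$K_D(w)\cap Z=\emptyset$.

Let $Y$ be the finite set $\partial^D_r(v)\cup\partial^D_r(w)$. For
$u\in\{v,w\}$, an element $s\in D$ lies in $\partial_r^D(u)$ precisely if
some walk of length at most $r$ leads from $u$ to $s$ with non-final
vertices outside $Y$. This is a first-order condition over $D$, so $v$ and
$w$ agree on it.
\end{proof}

An elementary substructure is not visible to $\CL^k$, but $\acl(\bar a)$
is. The next lemma shows that components can be moved just as freely over
this smaller set.

\begin{lemma}[avoidance]\label{avoid}
Let $|\bar a|+3\leq k$, $A=\acl(\bar a)$ and $v\notin A$. For every
countable $Z\subseteq W$ there is $u$ with $\bar au\equiv\bar av$ and
$K_A(u)\cap Z=\emptyset$.
\end{lemma}

\begin{proof}
Choose $D\preceq\M$ containing $Z$ and $\bar a$, so that $A\subseteq D$.
Let $\tau$ be the type of $v$ over $\bar a$. It has realisations outside
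$D$. Fix $r$, and choose such a realisation $u$ for which the vector
\[
\bigl(|\partial_1^D(u)|,\ldots,|\partial_r^D(u)|\bigr)
\]
is lexicographically least. We claim that $\partial_r^D(u)\subseteq A$.

Suppose that $s\in\partial^D_r(u)\setminus A$. By Lemma~\ref{model}, $u$ has
a $D$-twin $w$ that realises $\tau$. The class of $s$ over $\bar a$ is
infinite, so there are $s^*\notin D$ and $u^*,w^*$ with
$\bar asuw\equiv\bar as^*u^*w^*$. By Lemma~\ref{twins}, $u^*$ and $w^*$ are
$S^*$-twins with boundary $S^*$. The sets $S_i^*:=\partial_i^{S^*}(u^*)$
satisfy $|S_i^*|=|\partial^D_i(u)|$ and $s^*\in S_r^*$. Let $K_1,K_2$ be
the components of $u^*,w^*$ in $G-S^*$.

\emph{One of $K_1,K_2$ is disjoint from $D$.} Otherwise pick
$e_1\in K_1\cap D$ and $e_2\in K_2\cap D$. There is a walk from $e_1$ to
$e_2$ within $K_1\cup\{s^*\}\cup K_2$, of length $n$ say. The set
$Y=\partial_n^{S^*}(e_1)$ is contained in some $S_i^*$ and hence finite.
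It meets every walk of length $n$ from $e_1$ to $e_2$. Our walk avoids
$Y\cap D$, because $s^*\notin D$. By elementarity, some walk of length $n$
from $e_1$ to $e_2$ avoids $Y\cap D$ and lies inside $D$. That walk avoids
$Y$ altogether, which is impossible.

By symmetry let $K_1\cap D=\emptyset$. Let $j\leq r$ be least with
$S_j^*\not\subseteq D$. Consider a walk of length at most $j$ from $u^*$
with non-final vertices outside $D$. As $S^*_{j-1}\subseteq D$, these
vertices all lie in $K_1$. It follows that
\[
\partial_i^D(u^*)=S_i^*\cap D\qquad\mbox{for } i\leq j .
\]
So the vector of $u^*$ agrees with that of $u$ before position $j$ and is
smaller at $j$. Since $u^*\notin D$ realises $\tau$, this contradicts the
choice of $u$ and proves the claim.

For each $r$ we now have a realisation $u_r$ of $\tau$ whose ball of radius
$r$ in $G-A$ avoids $D$, and for which
$\partial_r^A(u_r)=\partial_r^D(u_r)$ is finite. Let $A_r\subseteq A$ be a
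finite union of classes over $\bar a$ that contains this set. By transfer,
$\partial^A_r(u)\subseteq A_r$ for every realisation $u$ of $\tau$. So the
ball of radius $r$ about $u$ in $G-A$ is the ball in $G-A_r$. That it
misses a given $e\in D$ is therefore a first-order condition on $u$. Any
finitely many of these conditions are met by $u_r$ for large $r$. By
saturation some realisation of $\tau$ meets them all, and its component in
$G-A$ avoids $D$.
\end{proof}

\subsection{Naming a boundary}\label{namesec}

If $\cC$ excludes a topological minor, separating copies shows that
boundaries over $D\preceq\M$ have bounded size, so one can simply put
pebbles on them. In general they may be infinite. The two obstructions
still leave them very little symmetry.

\begin{lemma}[naming]\label{naming}
Let $D\preceq\M$, and let $v,w$ be $D$-twins with boundary
$S=\partial^D(v)$. There is a tuple $\bar s$ of at most $3mN$ elements of
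$S$ such that $S\subseteq\dcl(vw\bar s)$.
\end{lemma}

\begin{proof}
Let $K=K_D(v)$. By Lemma~\ref{twins}, $K$ is $\Cinf$-definable over $vw$,
and $S$ is a union of finite classes over $vw$.

\medskip\noindent
\emph{Step 1: every class $X\subseteq S$ over $vw$ has fewer than $3m$
elements.}

Suppose $|X|\geq3m$. There is one $r$ with
$X\subseteq\partial^D_r(v)\setminus\partial^D_{r-1}(v)$. A \emph{geodesic}
to $a\in X$ is a path of length $r$ from $v$ to $a$ with non-final vertices
in $K$. A vertex occupies the same position on all geodesics through it;
call this position its \emph{level}. Say that $y$ \emph{dominates} $a$ if
it lies on every geodesic to $a$. Both $v$ and $a$ dominate $a$.

Let $z$ be the vertex of highest level that dominates all of $X$. Then
$z\in K$. For $a\in X$ let $y(a)$ be the dominator of $a$ of least level
above that of $z$. Partition $X$ into blocks according to the value of
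$y(a)$. There are at least two blocks, by the choice of $z$. The size of
the block of $a$ is expressible in $\Cinf$ over $vwa$, so all blocks have
the same size. We can therefore split the blocks into two groups with at
least $m$ elements in each.

If $a\neq a'$ have a common dominator $y$ above $z$, they lie in the same
block. For every geodesic to $a'$ passes through $y$, and its segment up to
$y$ extends to a geodesic to $a$, so this segment contains $y(a)$. Thus
$y(a)$ dominates $a'$. Symmetrically $y(a')$ dominates $a$, whence
$y(a)=y(a')$.

Now let $a,a'$ lie in different blocks. Direct the geodesics to $a$ and to
$a'$ away from $v$. In their union, no single vertex other than $z$ meets
all directed paths from $z$ to $\{a,a'\}$. By Menger's theorem there are
directed paths from $z$ to $a$ and to $a'$ that share only $z$. Together
they form a path from $a$ to $a'$ with interior in $K$, of length
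$2(r-\mathrm{level}(z))$. This length does not depend on $a,a'$.
Separating copies of these paths contradicts Lemma~\ref{obstr}(a).

\medskip\noindent
\emph{Step 2: at most $N$ classes suffice to name $S$.}

Suppose the lemma fails. For $i=1,\ldots,N$ we can then choose, in turn, a
class $X_i\subseteq S$ over $vw$ and distinct $a_i^0,a_i^1\in X_i$ that
have the same type over $\bar b_i$. Here $\bar b_i$, for $i\leq N+1$, lists
$v$, $w$ and the elements of $X_1,\ldots,X_{i-1}$. The classes $X_i$ are
distinct.

Fix $h\neq j$, and let $\bar y$ list $Y=X_h\cup X_j$. Say that $\{h,j\}$
\emph{disturbs} an index $i\notin\{h,j\}$ if $a_i^0$ and $a_i^1$ have
different types over $vw\bar y$. Let $\Gamma_i$ be the set of permutations
$\gamma$ of $Y$ with $\bar b_i\gamma(\bar y)\equiv\bar b_i\bar y$. It is a
group, since $\equiv$ is preserved when both tuples are rearranged in the
same way. Clearly $\Gamma_1\supseteq\cdots\supseteq\Gamma_{N+1}$.

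If $i$ is disturbed, then $\Gamma_{i+1}\neq\Gamma_i$. To see this, choose
$\bar y^*$ with $\bar b_ia_i^0\bar y\equiv\bar b_ia_i^1\bar y^*$. As $Y$ is
a union of classes over $vw$, we have $\bar y^*=\gamma(\bar y)$ for some
$\gamma\in\Gamma_i$. Were $\gamma\in\Gamma_{i+1}$, we would get
\[
vwa_i^0\bar y\;\equiv\;vwa_i^1\gamma(\bar y)\;\equiv\;vwa_i^1\bar y ,
\]
so that $i$ would not be disturbed. Hence each pair disturbs at most
$\log_2((6m)!)\leq36m^2$ indices.

So at most $18m^2N^2$ three-element sets consist of a pair and an index it
disturbs. A random $m$-element subset of $\{1,\ldots,N\}$ contains a given
three-element set with probability at most $(m/N)^3$. Since $18m^5<N$,
some $m$-element set $I$ contains none of them.

For $h<i<j$ in $I$, the eight triples
$(a_h^\epsilon,a_i^\eta,a_j^\theta)$ have the same type over $vw$, as one
sees by changing one entry at a time. Apply Lemma~\ref{trees} to $vw$
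extended by such a triple. It provides one marked tree $T_{hij}$ that has a
copy in $K$ attached to each of the eight triples. Separating copies
contradicts Lemma~\ref{obstr}(b).
\end{proof}

\subsection{Pockets and the algebraic part}\label{coresec}

\begin{definition}
A \emph{pocket} is a tuple $\pi=\bar bv$ of length at most $p$ such that
$v\notin\acl(\bar b)$ and the component of $v$ in $G-\acl(\bar b)$ has its
boundary in $\dcl(\bar b)$. This component is the \emph{body} of $\pi$.
\end{definition}

Being a pocket depends only on the type of $\pi$. Fix an enumeration of the
$\CL^k$-formulae, and order the elements of $\dcl(\bar b)$ by the first
formula that defines them over $\bar b$. The \emph{boundary sequence}
$\sigma(\pi)$ lists the boundary of the body in this order. It may be
finite or infinite. Its $i$-th entry is defined over $\bar b$ by a formula
that depends only on $i$ and on the type of $\pi$.

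\begin{lemma}[pockets]\label{pockets}
\mbox{}
\begin{itemize}
\item[(a)] If $u$ lies in the body of the pocket $\bar bv$, then $\bar bu$
is a pocket with the same body and the same boundary sequence.
\item[(b)] For every pocket $\bar bv$ and every countable $Z$ there is a
pocket $\bar bu\equiv\bar bv$ with the same boundary sequence whose body
avoids $Z$.
\item[(c)] If $|\bar a|\leq p$, every component of $G-\acl(\bar a)$ is the
body of a pocket.
\end{itemize}
\end{lemma}

\begin{proof}
Part~(a) is immediate, and~(b) is Lemma~\ref{avoid} over $\bar b$.

For~(c) let $A=\acl(\bar a)$ and $v\notin A$. Choose $D\preceq\M$
containing $\bar a$. By Lemma~\ref{avoid} there is $u$ with
$\bar au\equiv\bar av$ and $K_A(u)\cap D=\emptyset$. Then $K_D(u)=K_A(u)$,
and the boundary $S$ of this set lies in $A$. Take a $D$-twin $w$ of $u$.
Lemma~\ref{naming} gives a tuple $\bar b=uw\bar s$ of length at most $p-1$
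with $S\subseteq\dcl(\bar b)$.

By Lemma~\ref{model} there is $u^*$ with $\bar au^*\equiv\bar au$ such that
$K_D(u^*)$ has boundary $S$ and avoids the countable set $\acl(\bar b)$.
So $K_D(u^*)$ is a component both of $G-\acl(\bar b)$ and of $G-A$. In
other words, $\bar bu^*$ is a pocket with body $K_A(u^*)$. Choose
$\bar b^*$ with $\bar au^*\bar b\equiv\bar av\bar b^*$. By transfer,
$\bar b^*v$ is a pocket with body $K_A(v)$.
\end{proof}

Let $F$ be a partial injection from $W$ to $W'$. Pockets $\pi$ of $\M$ and
$\pi'$ of $\M'$ are \emph{$F$-partners} if $\pi\equiv\pi'$ and $F$ maps
$\sigma(\pi)$ to $\sigma(\pi')$, entry by entry. The next lemma brings the
hypothesis on finite structures to bear on $\M$ and $\M'$.

\begin{lemma}[algebraic parts]\label{core}
Let $\bar a$ in $\M$ and $\bar a'$ in $\M'$ satisfy $\bar a\equiv\bar a'$,
where $1\leq|\bar a|\leq p$. Put $A=\acl(\bar a)$ and $A'=\acl(\bar a')$.
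There is an isomorphism $f$ between the substructures induced on $A$ and
$A'$ such that
\begin{itemize}
\item[--] $\bar au\equiv\bar a'f(u)$ for all $u\in A$;
\item[--] every pocket of $\M$ with boundary in $A$ has an $f$-partner, and
so has every pocket of $\M'$ with boundary in $A'$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{sort} is a pair $(\tau,n)$, where $\tau$ is the type over $\bar a$
of a pocket whose boundary lies in $A$ and has at least $n$ elements. Let
$\Sigma_{\tau,n}$ be the set of prefixes of length $n$ of the sequences
$\sigma(\pi)$, for $\pi$ realising $\tau$. This set is finite, since $\tau$
determines the finite class over $\bar a$ of each entry. By transfer the
same sorts occur over $\bar a'$, with sets $\Sigma'_{\tau,n}$.

It suffices to find a type-preserving isomorphism $f\colon A\to A'$ with
\[
(*)\qquad f(\Sigma_{\tau,n})=\Sigma'_{\tau,n}
\quad\mbox{for all sorts } (\tau,n).
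\]
Indeed, let $\pi$ realise $\tau$. That $\pi'$ realises $\tau$ over
$\bar a'$ and has boundary sequence $f(\sigma(\pi))$ is expressed by
countably many first-order conditions. These are finitely satisfiable
by~$(*)$, so saturation provides a partner. The other direction is
symmetric.

By Lemma~\ref{transfer}(a), the type-preserving bijections $A\to A'$ form a
product of non-empty finite sets, one for each finite class. Each instance
of~$(*)$ concerns finitely many factors, and so does preservation of the
relations between two given classes. By compactness of the product we need
only treat finitely many sorts and a finite union $A_0\subseteq A$ of
classes. We may assume that $A_0$ contains $\bar a$ and all entries of
sequences of these sorts. Let $A_0'$ be the corresponding part of $A'$.

\medskip\noindent
\emph{Two finite structures.}
For each of our sorts, Lemma~\ref{trees} gives a marked tree $T_{\tau,n}$
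with the following property. If a pocket, in either structure, is
$\equiv$-equivalent to the realisations of $\tau$, then its body contains a
copy of $T_{\tau,n}$ attached to the first $n$ entries of its boundary
sequence.

Let $\A$ consist of the substructure of $\M$ on $A_0$ together with a new
copy of $T_{\tau,n}$ attached to $\bar s$, for each sort and each
$\bar s\in\Sigma_{\tau,n}$. We use one new binary relation for the tree
edges, and another for each $i$ to join the $i$-th marked node to $s_i$.
New unary predicates, the \emph{colours}, record the class of each element
of $A_0$, and the sort and the node of each tree vertex. Define $\A'$ from
$A_0'$ in the same way.

Both structures are based on $\cC$. For we can embed the trees into $G$ one
after the other. Given $\bar s\in\Sigma_{\tau,n}$, take a realisation of
$\tau$ with prefix $\bar s$. Use Lemma~\ref{pockets}(b) to move its body
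away from $A_0$ and from the earlier trees, and take the copy of
$T_{\tau,n}$ inside the new body. The same works in $G'$.

\medskip\noindent
\emph{They are $\CL^d$-equivalent.}
An element of $A_0$ serves as its own \emph{code}. A code for a vertex of
the tree attached to $\bar s\in\Sigma_{\tau,n}$ is any realisation of
$\tau$ with prefix $\bar s$. In the bijective $d$-pebble game, \PII\
maintains that corresponding pebbled elements have the same colour, and
that they have codes with $\bar e\equiv\bar e'$. Here $\bar e$ and
$\bar e'$ consist of $\bar a$ and $\bar a'$ followed by the codes. Colours
and the type of two codes determine all atomic relations between the coded
elements, including equality. So this invariant guarantees a partial
isomorphism.

After \PI\ has lifted a pair of pebbles we have $|\bar e|\leq dp$. On
$A_0$, \PII\ uses a bijection onto $A_0'$ that preserves types over
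$\bar e$. Now fix a sort $(\tau,n)$. For each type $\rho$ over $\bar e$ of
a realisation of $\tau$, let $\Sigma_\rho\subseteq\Sigma_{\tau,n}$ be the
set of prefixes of the realisations of $\rho$. Define $\Sigma_\rho'$
likewise over $\bar e'$. These sets cover $\Sigma_{\tau,n}$ and
$\Sigma_{\tau,n}'$. We need two observations.

First, $\Sigma_{\rho_1}$ and $\Sigma_{\rho_2}$ are equal or disjoint, and
the same alternative holds for $\Sigma'_{\rho_1}$ and $\Sigma'_{\rho_2}$.
For suppose that, on one side, realisations of $\rho_1$ and $\rho_2$ share
their prefix. By Lemma~\ref{transfer}(b), every realisation of either type,
on either side, then shares its prefix with a realisation of the other.

Second, $|\Sigma_\rho|=|\Sigma'_\rho|$. Although $n$ may far exceed $k$,
these sequences can be counted entry by entry. For $\pi$ realising $\rho$
and $i\leq n$, consider the members of $\Sigma_\rho$ that agree with
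$\sigma(\pi)$ before position $i$. Let $\nu_i$ be the number of elements
that occur as their $i$-th entry. To express the value of $\nu_i$ we need
variables for $\bar e$, for $\pi$, for the element counted, and for a second
pocket. These are at most $dp+2p+1=k$. So $\nu_i$ depends neither on $\pi$
nor on the side, and both sets have $\nu_1\cdots\nu_n$ members.

Hence some bijection $\Sigma_{\tau,n}\to\Sigma'_{\tau,n}$ maps every
$\Sigma_\rho$ onto $\Sigma'_\rho$. Player \PII\ maps the attached trees
accordingly, node by node. If \PI\ pebbles a tree vertex, she chooses codes
on the two sides that realise the same $\rho$. This restores the invariant.

\medskip
Since $\CL^d$ separates $\cC$, there is an isomorphism $\A\to\A'$. It maps
$A_0$ onto $A_0'$, preserving classes, and it maps attached trees onto
attached trees of the same sort. Its restriction to $A_0$ therefore
satisfies~$(*)$ for the chosen sorts.
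\end{proof}

\subsection{Back and forth}\label{bfsec}

\begin{lemma}[upgrading lemma]\label{upgrade}
Let $\cC$ and $k$ be as in the proviso. For any pointed Kripke structures
$\M,a$ and $\M',a'$ based on $\cC$, saturated or not,
\[
\M,a\equiv^k\M',a'\quad\Longrightarrow\quad\M,a\equiv^{\FO}\M',a' .
\]
\end{lemma}

\begin{proof}
Passing to elementary extensions, we may assume that both structures are
$\aleph_1$-saturated. Let $\mathcal I$ be the set of all isomorphisms
$F\colon X\to X'$ between countable induced substructures of $\M$ and $\M'$
with the following property: every component of $G-X$, and every component
of $G'-X'$, is the body of a pocket that has an $F$-partner.

By Lemma~\ref{pockets}(c), all maps provided by Lemma~\ref{core} belong to
$\mathcal I$. In particular some member of $\mathcal I$ sends $a$ to $a'$.
It remains to show that $\mathcal I$ is a back-and-forth system. By
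symmetry we treat the \emph{forth} property only.

Let $F\colon X\to X'$ be in $\mathcal I$ and $v\notin X$. Let $K=K_X(v)$,
with boundary $S\subseteq X$. Then $K$ is the body of a pocket $\bar bu$
with an $F$-partner $\bar b'u'$. Choose $v''$ with
$\bar buv\equiv\bar b'u'v''$. It lies in the body of $\bar b'u'$. So
$\bar bv$ and $\bar b'v''$ are $F$-partners, by Lemma~\ref{pockets}(a).
By Lemma~\ref{pockets}(b), $\bar bv$ also has an $F$-partner $\bar b'v'$
whose body $K'$ avoids $X'$. As its boundary $F(S)$ lies in $X'$, the set
$K'$ is a component of $G'-X'$.

Apply Lemma~\ref{core} to $\bar bv\equiv\bar b'v'$. This gives a map
$g\in\mathcal I$ from $B=\acl(\bar bv)$ onto $B'=\acl(\bar b'v')$. We have
$S\cup\{v\}\subseteq B$. Since $g$ preserves types over the two pockets, it
agrees with $F$ on $S$, sends $v$ to $v'$, and maps $B\cap K$ onto
$B'\cap K'$. Put
\[
F_1:=F\cup\bigl(g\restriction(B\cap K)\bigr).
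\]
This map is countable and injective. It is a partial isomorphism, because
all edges between $K$ and $X$ end in $S$, and all edges between $K'$ and
$X'$ end in $F(S)$.

Let $L$ be a component of $G-\mathrm{dom}(F_1)$. If $L$ is disjoint from
$K$, it is a component of $G-X$, and its pocket keeps its old partner.
Otherwise $L$ is a component of $K\setminus B$. Its boundary then lies in
$S\cup(B\cap K)$, so $L$ is also a component of $G-B$. Hence it is the body
of a pocket with a $g$-partner. This is an $F_1$-partner, since $g$ and
$F_1$ agree on $S\cup(B\cap K)$. The same reasoning applies in $\M'$.
So $F_1\in\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Only (i)$\Rightarrow$(iii) is left, and for this we need $(\ddagger)$.
Suppose that, for each $n$, two pointed structures based on $\cC$ are
$\equiv^k_{n,n}$-equivalent but disagree on $\phi$. Form the ultraproducts
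of the models and of the non-models of $\phi$ among them, over a
non-principal ultrafilter on $\N$. These are based on $\cC$, are
$\equiv^k$-equivalent, and disagree on $\phi$. This contradicts
Lemma~\ref{upgrade}. The number $k$ does not depend on the signature, and
$m=O(d)$ gives $k=O(d^7)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{planar}]
We repeat the argument with $k=7$ and $p=3$. We admit only \emph{plain}
pockets $\bar bv$, in which $\bar b$ lists the boundary of the body without
repetition. Lemmas~\ref{transfer}--\ref{avoid} and
Lemma~\ref{pockets}(a),(b) hold unchanged. So do the last two proofs, once
Lemma~\ref{pockets}(c) and Lemma~\ref{core} are available for plain
pockets.

For Lemma~\ref{pockets}(c), choose $D$, $u$ and $S$ as in its proof. Then
$|S|\leq2$, since otherwise separating three copies of a tree attached to
three elements of $S$ would give a $K_{3,3}$-minor. Let $\bar b$ list $S$.
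As $\acl(\bar b)\subseteq D$, the tuple $\bar bu$ is a plain pocket. Choose
$\bar b^*$ with $\bar au\bar b\equiv\bar av\bar b^*$. Then $\bar b^*v$ is a
plain pocket. Moreover $\bar b^*$ lists $\partial^A(v)$, as this can be said
with seven variables. So the body of $\bar b^*v$ is $K_A(v)$.

For Lemma~\ref{core}, call a pair $\bar b$ a \emph{virtual edge} if it
extends to a plain pocket $\bar bv$. This depends only on its type. It
suffices to find a type-preserving isomorphism $f\colon A\to A'$ such that
$f$ and $f^{-1}$ preserve the types of virtual edges. For then
Lemma~\ref{transfer}(b) provides partners, also for boundaries with fewer
than two elements.

As before we need only treat a finite union $A_0$ of classes over $\bar a$
and finitely many types of virtual edges. Let $\A$ be the substructure on
$A_0$, with a colour for each class and a new binary relation for each of
these types. Define $\A'$ likewise. By Lemma~\ref{pockets}(b), the virtual
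edges can be represented by paths with disjoint interiors outside $A_0$. So
$G(\A)$ is planar, and so is $G(\A')$. A $\CL^4$-sentence about $\A$ is a
$\CL^7_{\infty\omega}$-statement about the at most three parameters
$\bar a$. Hence $\A$ and $\A'$ are $\CL^4$-equivalent, and they are
isomorphic by Fact~\ref{dimfact}(b).
\end{proof}

\paragraph*{Remarks.}
The starting point is the lemma in~\cite{Otto} that, on trees of bounded
depth, counting up to a threshold determines first-order types of a given
rank. The detour through saturated models is closer to de~Rijke's treatment
of graded modal logic~\cite{deRijke}, and to the method of Immerman and
Kozen for bounding the number of variables~\cite{IK}.

The dimension bounds of~\cite{Grohe,KPS} concern the identification of one
finite graph at a time, and are used here as black boxes. Grohe and
Kiefer~\cite{GKlog} identify planar graphs with a fixed number of variables
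and logarithmic quantifier rank. For a given first-order property,
Theorem~\ref{planar} makes both rank and thresholds independent of the size
of the graph. For two variables, Hauke and Wa{\l}\c{e}ga~\cite{HW} show that
first-order properties of finite graphs can be invariant under $\equiv^2$
without being definable in $\CL^2$. Funk and Kojelis~\cite{FK} recover
definability at bounded degree, for properties computed in a fixed number
of rounds. These questions go back to the work of Barcel\'o et
al.~\cite{Barcelo} on graph neural networks. Their compilation of graded
modal formulae, in its multi-relational form, applies to the structure on
$k$-tuples. With Corollary~\ref{minorcor} it shows that networks of one
fixed order express all first-order classifiers on a class that excludes a
minor.

Lemma~\ref{model} is a version of a known feature of superflat graphs,
see~\cite{PZ,Ivanov}. Splitting a model repeatedly into components over a
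small part is the idea behind the decompositions of Baldwin and
Shelah~\cite{BS}. Lemma~\ref{twins} is akin to the prediction of flips from
a few vertices in~\cite{Flipper}, and coloured virtual edges are used as
in~\cite{KPS}. The steps specific to the present argument are avoidance
over the $\CL^k$-algebraic closure, the naming lemma, and the reduction to
finite members of $\cC$ in Lemma~\ref{core}.

Formulae with $n$ free variables can be expressed in $\CL^{k+n}$, by coding
the free variables as unary predicates. If membership in $\cC$ is
decidable, the translation into $\CL^k$ is computable, since by~(iii) one
can search for a proof of equivalence. The argument gives no explicit bounds
on $c$ and $\ell$, and we do not claim that $O(d^7)$ or the number seven is
optimal.

\end{document}
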